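# Learning the Optimal Online Policy for Arbitrary Performance Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online maximization of a function of the confusion matrix over $n$ i.i.d. instances. Known regret bounds require the metric to be concave or linear-fractional, and they become vacuous when labels are expected to occur only a few times. We remove both restrictions and compete with the optimal online policy, which knows the distribution and reacts to the labels it sees.

Consider metrics that a single instance can change by at most $L/n$. With $A$ possible predictions and $D$ earlier sequences of unlabeled inputs, we show that the minimax regret is of order
$$\min\Big\{1,\ \min\{L,\sqrt n\}\sqrt{\ln A/D}\Big\}.$$
For macro-averaged precision, recall, F-measure, Jaccard index and coverage, $\mathrm{polylog}(n)/\varepsilon^4$ sequences give regret $\varepsilon$, regardless of the number of labels and their frequencies. For concave Lipschitz metrics no earlier data are needed: the regret is small at all but $O(\ln\ln A)$ dyadic horizons, and this count is optimal. These guarantees are statistical, and the running time can be exponential in the number of labels.

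## 1. Introduction

Precision, recall, the F-measure and their macro-averages are computed from all predictions together, so the value of one prediction depends on the others. Kotłowski et al. (2024) introduced an online framework for such metrics. The learner has a conditional probability estimator (CPE), makes irrevocable predictions, and is scored on its final confusion matrix. Their algorithm, OMMA, has regret $O(\ln n/n)$ against the best fixed classifier for smooth concave metrics.

That theory concerns a regime in which the confusion matrix concentrates. Macro-averages are used in extreme classification to reward labels that occur only a handful of times, and there the situation changes. The metric is far from its linearization, label frequencies cannot be estimated from the sequence, and a policy that reacts to labels can beat every fixed classifier by a constant.

In this paper, we ask how much data is needed to predict as well as the *optimal online policy*, for an arbitrary metric. This policy is a function of the input and the whole confusion matrix, with no evident structure. Nevertheless, the amount of data needed does not depend on the size of either argument.

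We obtain the following results:

- We determine the minimax regret over all metrics, up to an absolute constant, in terms of the horizon, the sensitivity of the metric, the number of possible predictions and the amount of unlabeled data (Theorems 4.2 and 4.3).
- For the usual macro-averaged metrics, we prove a bound that is independent of the number of labels and their frequencies, and polylogarithmic in the horizon (Theorem 5.2).
- For concave metrics, we dispense with the additional data. We determine, up to a logarithmic factor, how much longer a learner's sequence must be to match the optimal policy (Theorems 5.4 and 5.5).

**Related work.** The closest results are those of Kotłowski et al. (2024) and Kotłowski et al. (2026). The latter adds hindsight and population benchmarks, and proves $\tilde O(n^{-1/2})$ regret for linear-fractional metrics. The constants in both papers deteriorate as labels become rare. Concave objectives of an average outcome were studied by Agrawal and Devanur (2015). Batch optimization of budgeted macro-averages was studied by Schultheis et al. (2023, 2024).

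Our basic algorithm is classical: it is the sample average approximation of a dynamic program. The general guarantees that we know for such problems depend on dimension and horizon (Shapiro, 2006), on support size (Guo et al., 2021), or exponentially on the horizon (Kearns et al., 2002). Horizon-free bounds are known for structured problems, including posted pricing (Jin et al., 2024) and inventory control (Xie et al., 2024). Ours needs only bounded differences. For static assignments, Bernasconi et al. (2026) prove a subsampling theorem that is polynomial in the arity of the objective and polylogarithmic in the alphabet.

We use several known ideas: the optimistic bias of sample average approximation (Mak et al., 1999), the total-variance argument of Azar et al. (2013), approximate counting (Morris, 1978), and polynomial secret sharing (Shamir, 1979).

## 2. Problem Setup

Inputs $x$ are drawn from an unknown distribution $P$ on an arbitrary space. Labels $y\in\mathcal Y\subseteq\{0,1\}^m$ have conditional distribution $\eta(x)$. Predictions come from a finite set $\mathcal A$ of size $A\ge2$. Thus $A=m$ in multi-class classification, and $A=\binom mk$ in multi-label classification with budget $k$.

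Let $C(y,\hat y)$ be the confusion matrix of a single instance, and let $\mathcal C$ be the convex hull of these matrices. A *metric* is any function $\psi:\mathcal C\to[0,1]$.

The learner has a CPE $\hat\eta$, fixed in advance, whose error is
$$\mathrm{err}=\tfrac12\,\mathbb E\|\eta(x)-\hat\eta(x)\|_1 .$$
We require $\hat\eta(x)$ to be a distribution on $\mathcal Y$. In the multi-label case this is more than a vector of marginals.

Before the first trial, the learner receives a *history* of $D$ unlabeled sequences $(x_1^j,\dots,x_n^j)$, $j=1,\dots,D$. All their entries are drawn independently from $P$. At trial $t=1,\dots,n$, the learner observes a fresh input $x_t$, predicts $\hat y_t$, and observes $y_t\sim\eta(x_t)$. Writing
$$S_t=\sum_{i\le t}C(y_i,\hat y_i),$$
its utility is $\psi(S_n/n)$. The protocol of Kotłowski et al. (2024) is the case $D=0$.

**Regret.** Let $W_n$ be the largest expected utility of any online policy that knows $P$ and $\eta$. Such a policy may randomize and use all past inputs and labels. We define
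$$R_{n,D}=W_n-\mathbb E\,\psi(S_n/n).$$
A fixed classifier is a policy, so an upper bound on $R_{n,D}$ also bounds the regret against the best fixed classifier.

*Remark 2.1 (Fixed classifiers are not optimal).* Coverage is the fraction of classes with at least one true positive. Let $m=n$ and split the classes into pairs. Each input identifies a uniformly random pair, whose two classes are equally likely. As $n\to\infty$, the best randomized classifier has coverage $1-e^{-1/2}\approx0.393$. A policy that predicts one class until it is covered, and then switches, attains $1-\frac3{2e}\approx0.448$.

## 3. The algorithm

Write $Pf=\int f\,dP$ and $\hat P_tf=\frac1D\sum_{j=1}^D f(x_t^j)$. The algorithm plans as if the input at trial $t$ were drawn from $\hat P_t$. It sets $V_n(S)=\psi(S/n)$ and, for $t=n,\dots,1$, computes
$$
Q_t(S,x)=\max_{\hat y\in\mathcal A}\ \mathbb E_{y\sim\hat\eta(x)}V_t\big(S+C(y,\hat y)\big),
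\qquad V_{t-1}(S)=\hat P_tQ_t(S,\cdot). \tag{1}
$$

> **Algorithm 1 (Empirical planning).**
> Compute $V_n,\dots,V_0$ by (1), and set $S_0=0$. For $t=1,\dots,n$:
> 1. Observe $x_t$.
> 2. Predict a maximizer in the definition of $Q_t(S_{t-1},x_t)$.
> 3. Observe $y_t$ and set $S_t=S_{t-1}+C(y_t,\hat y_t)$.

Like OMMA, this is a cost-sensitive rule. Its costs come from $V_t$ instead of the gradient of the current metric.

**Motivation.** The danger is overfitting. The planner may steer towards confusion matrices at which the few inputs in $\hat P_t$ happen to look favorable. Controlling each trial separately, uniformly over up to $A^n$ reachable matrices, loses a factor $\sqrt n$.

We instead control the *sum* of the errors along a path. Since $Q_t$ depends only on history entries at positions after $t$, the errors along a fixed path form a martingale in reversed time. The cost $n\ln A$ of choosing the path is then paid only once.

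**Example: binary classification.** There are $O(n^3)$ confusion matrices per trial, so planning takes $O(n^4D)$ operations. Each prediction compares an affine function of $\hat\eta(x_t)$ with zero.

**Example: macro-averaged metrics.** For $\mu,\nu\ge0$, consider
$$
\psi=\frac1m\sum_{j=1}^m\frac{\mathrm{tp}_j}{\mathrm{tp}_j+\mu\,\mathrm{fp}_j+\nu\,\mathrm{fn}_j}, \tag{2}
$$
where a term is zero if $\mathrm{tp}_j=0$. This family contains macro-averaged precision, recall, $F_\beta$ and Jaccard index. It also contains coverage, with $\mu=\nu=0$.

Suppose at most $\kappa$ labels are true or predicted in any trial. In multi-class classification, $\kappa=2$. Replacing one instance then changes (2), or any other macro-average of scores in $[0,1]$, by at most $2\kappa/m$.

## 4. Theoretical analysis

We describe a metric by one number.

**Assumption 4.1.** Replacing one pair $(y_t,\hat y_t)$ by any other pair changes $\psi(S_n/n)$ by at most $L/n$.

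Every metric satisfies this with $L=n$. Macro-averages satisfy it with $L=2\kappa n/m$.

**Theorem 4.2.** *Under Assumption 4.1, for every $D\ge1$, Algorithm 1 satisfies*
$$
R_{n,D}\le\min\left\{L\sqrt{\frac{\ln A}{2D}},\ \ 4\sqrt{\frac{n\ln(2A)}{D}}\right\}+3L\,\mathrm{err}.
$$

The proof is given in Appendix A. With an exact CPE, $L^2\ln A/(2\varepsilon^2)$ sequences give regret $\varepsilon$, whatever the horizon or the input space. With no assumption on the metric, $O(n^2\ln A/\varepsilon^2)$ unlabeled inputs suffice. The algorithm does not need to know $L$, and both bounds are optimal.

**Theorem 4.3.** *Let $n\ge16$, $L\ge1$ and $D\ge0$, and let $A\ge16$ be a power of two. There is a metric satisfying Assumption 4.1 such that every algorithm, given an exact CPE, has on some distribution*
$$
R_{n,D}\ge\frac1{3000}\min\left\{1,\ \min\{L,\sqrt n\}\sqrt{\frac{\ln A}{D+1}}\right\}.
$$

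The history is also necessary for a standard metric.

**Proposition 4.4.** *Let $n$ be even. For multi-class coverage with $m=2n$, every algorithm, given an exact CPE, has $R_{n,D}\ge 1/(3200\sqrt{D+1})$ on some distribution.*

Both lower bounds are proved in Appendix B. They hold even if the history is labeled.

*Remark 4.5 (Repeated evaluation).* Suppose a stream is scored in $K$ consecutive windows of length $n$. Earlier windows can serve as the history, so no initial data are needed. The average regret per window is then at most
$$\frac1K+L\sqrt{\frac{2\ln A}K}+3L\,\mathrm{err}.$$

*Remark 4.6 (Other objectives).* The proof of Theorem 4.2 also works when the state $S_t$ is the whole past and the distribution of $x_t$ depends on $t$. It therefore covers any multistage problem with independent exogenous inputs, $A$ actions per stage, and an objective in $[0,1]$ with bounded differences.

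## 5. Alternative variants of the algorithm

**Approximate counts for macro-averaged metrics.** For (2), Theorem 4.2 is strongest when $n=O(m)$. On longer sequences, rare labels keep the metric sensitive while frequent labels make the number of paths very large. We remove this effect by using the fact that the counts matter only up to a relative error.

**Assumption 5.1.** The utility is a function $\Psi:\mathbb N^d\to[0,1]$ of $d$ counts, initially zero. Each pair $(y,\hat y)$ increases a specified set of at most $\kappa$ counts by one. For some $\Lambda\ge1$,
$$
|\Psi(c)-\Psi(c')|\le\frac\Lambda d\,\rho(c,c'),\qquad
\rho(c,c')=\sum_{i=1}^d\left|\ln\frac{1+c_i}{1+c_i'}\right|.
$$

Every metric (2) satisfies this with $d=3m$ and $\Lambda=3/\ln2$. Indeed, raising one count from $c$ to $c+1$ changes its label's score by at most $\frac1{c+1}\le\log_2\frac{c+2}{c+1}$.

Put $\ell=\log_2(2n)$ and $\alpha=\sqrt{\kappa\ell/D}$. The variant replaces each count by a Morris counter. When the true count increases, a counter at value $c$ jumps by
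$$g(c)=1+\lfloor\alpha c\rfloor$$
with probability $1/g(c)$, and otherwise stays where it is. We run Algorithm 1 with the vector of counters as its state and $\Psi$ as the final value. The expectation in (1) now includes the random jumps.

**Theorem 5.2.** *Let Assumption 5.1 hold and let $D\ge1$. Suppose that $|\hat\eta(y\mid x)-\eta(y\mid x)|\le\delta\,\eta(y\mid x)$ for all $x,y$, where $\delta\le1$. Then the variant with approximate counts satisfies*
$$
R_{n,D}\le34\,\Lambda\,\ell^{5/4}\Big(\frac\kappa D\Big)^{1/4}+2\Lambda\ell\delta .
$$

The proof is given in Appendix C. With an exact CPE, $O(\kappa\ln^5(2n)/\varepsilon^4)$ sequences suffice for every metric (2). This number depends on neither $m$ nor the label frequencies, and the denominators need no regularization. In multi-label classification without a budget, the labels can be treated separately. Then $\kappa=1$ and only marginal probabilities are needed.

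**Concave metrics without a history.** We now return to $D=0$.

**Assumption 5.3.** The metric is concave. For some $L\in[1,\infty]$, all $C,C',C''\in\mathcal C$ and all $\tau\in(0,1]$,
$$\big|\psi((1-\tau)C+\tau C')-\psi((1-\tau)C+\tau C'')\big|\le L\tau .$$

With $L=\infty$, this covers every concave metric. An example with $L=O(1)$ for all $m$ is accuracy penalized by the total variation distance between the true and predicted class proportions, rescaled to $[0,1]$.

Fix a reference horizon $s$ and $\varepsilon\in(0,1/5)$. Split the sequence into windows of length $w=\lfloor(1+\varepsilon)s\rfloor$, and use earlier windows as the history. The first window is predicted arbitrarily.

For a sum $S$ of $|S|$ single-instance matrices, put $F(S)=|S|\,\psi(S/|S|)$, with $F(0)=0$. In each window, run Algorithm 1 with $V_w=F$ and with the recursion
$$
V_{t-1}(S)=\varepsilon^2V_t(S)+(1-\varepsilon^2)\hat P_tQ_t(S,\cdot). \tag{3}
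$$
Thus the planner pretends that each future trial is cancelled with probability $\varepsilon^2$.

**Theorem 5.4.** *Let Assumption 5.3 hold and put $\lambda=\min\{L,s\}$. If $n\ge10\,s\lambda\ln A/\varepsilon^4$, the windowed variant satisfies*
$$\mathbb E\,\psi(S_n/n)\ge W_s-5\varepsilon-4\lambda\,\mathrm{err}.$$

A sequence longer by a factor $O(\lambda\ln A)$ therefore replaces knowledge of the distribution. This factor is necessary up to a logarithm, even against fixed classifiers.

**Theorem 5.5.** *Let $s\ge2$, $1\le L\le s$ and $r\ge\log_2(200L)$ be integers. There are a metric satisfying Assumption 5.3, with $\ln A\le r\ln(400Lr)$, and a finite family of distributions with the following properties.*

1. *For each distribution, a fixed classifier has expected utility at least $0.07$ at every horizon $n\ge s$.*
2. *At every horizon $n\le sLr/6$, every algorithm with an exact CPE and no history has expected utility at most $0.01$, averaged over the family.*

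We can now compare the learner and the optimal policy at the same horizon.

**Corollary 5.6.** *Let Assumption 5.3 hold with $L<\infty$, and let the CPE be exact. For every $\varepsilon\in(0,1/5)$, there is an algorithm that, given the horizon, satisfies on every distribution*$$
\sum_{j\ge0}\big(R_{2^j,0}-5\varepsilon\big)_+\le\log_2\frac{20L\ln A}{\varepsilon^4}.
$$
*For $\varepsilon=0.01$, the order $\ln(L\ln A)$ is optimal.*

For fixed $L$ and $\varepsilon$, the multi-class regret thus exceeds $6\varepsilon$ at only $O(\ln\ln m)$ dyadic horizons. This includes the horizons that are much shorter than $m$. The three proofs are given in Appendix D.

## 6. Discussion

Given a modest number of earlier sequences, an online learner needs neither concavity nor frequent labels. The cost of learning is governed by how much one instance can change the metric.

Three limitations remain. First, planning can take time exponential in $m$, and we have not optimized the constants. For smooth concave metrics with a fixed number of frequent labels, OMMA is faster and has the better rate. Second, the upper bound of order $D^{-1/4}$ in Theorem 5.2 does not match the lower bound of order $D^{-1/2}$ in Proposition 4.4. Theorem 4.2 attains the latter exponent when $n=O(m)$, but the general case is open. Third, we treat the CPE as fixed, and do not analyze one trained on the same data.

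## Appendix A. Regret bounds for arbitrary metrics

### A.1. Two lemmas

Let $\Pi_t=(x_t^1,\dots,x_t^D)$. In every variant of the algorithm, $V_t$ and $Q_t$ depend on the history only through $\Pi_{t+1},\dots,\Pi_n$.

**Lemma A.1.** *Let $\Omega$ be a finite set with positive weights $p(\omega)$ summing to at most one. For each $t$ and $\omega$, let $f_{t,\omega}$ be a uniformly bounded function of the input, determined by $\Pi_{t+1},\dots,\Pi_n$. Then every random $\hat\omega\in\Omega$, however it depends on the history, satisfies*
$$
\mathbb E\sum_{t=1}^n\Big(\hat P_tf_{t,\hat\omega}-\ln Pe^{f_{t,\hat\omega}}\Big)\le\frac1D\,\mathbb E\ln\frac1{p(\hat\omega)}.
$$

*Proof.* Define
$$Z_\omega=\prod_{t=1}^n\prod_{j=1}^D\frac{e^{f_{t,\omega}(x_t^j)}}{Pe^{f_{t,\omega}}}.$$
Only the factors with $t=1$ involve $\Pi_1$, and their product integrates to one. Integrating out $\Pi_1,\Pi_2,\dots$ in this order gives $\mathbb EZ_\omega=1$. By Jensen's inequality,
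$$\mathbb E\ln\big(p(\hat\omega)Z_{\hat\omega}\big)\le\ln\mathbb E\sum_\omega p(\omega)Z_\omega\le0 .$$
Rearranging and dividing by $D$ proves the claim. ∎

We use the lemma with two standard estimates. If $Q$ takes values in an interval of length $b$ and $\beta>0$, then
$$
\ln Pe^{\beta(Q-PQ)}\le\frac{\beta^2b^2}8,
\qquad\text{and}\qquad
\ln Pe^{\beta(Q-PQ)}\le\beta^2\operatorname{Var}_PQ\quad\text{if }\beta b\le1. \tag{4}
$$
The first is Hoeffding's lemma. The second follows from $e^u\le1+u+u^2$ for $u\le1$.

**Lemma A.2.** *For any variant, let $\bar V_t$ be defined by the same recursion with $P$ in place of each $\hat P_t$. Then $\mathbb EV_t\ge\bar V_t$ at every fixed state.*

*Proof.* Use backward induction. Since $\Pi_t$ is independent of $Q_t$, we have $\mathbb E\hat P_tQ_t=P\,\mathbb EQ_t$. The expectation of a maximum is at least the maximum of the expectations. All other operations in the recursion are fixed averages. ∎

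### A.2. Proof of Theorem 4.2

Maxima and averages preserve bounded differences. Hence, as $(y,\hat y)$ varies, $V_t(S+C(y,\hat y))$ stays in an interval of length $L/n$. The same holds for $\bar V_t$, and for $Q_t(S,x)$ as $x$ varies. Exchanging $\eta$ and $\hat\eta$ at one trial therefore costs at most $L\,\mathrm{err}/n$ in expectation.

Under any policy,
$$\mathbb E\bar V_t(S_t)\le\mathbb E\bar V_{t-1}(S_{t-1})+L\,\mathrm{err}/n.$$
Summing over $t$ and using Lemma A.2 gives $W_n\le\mathbb EV_0(0)+L\,\mathrm{err}$.

Now follow Algorithm 1, and put $\xi_t=(\hat P_t-P)Q_t(S_{t-1},\cdot)$. Since $x_t$ is fresh,
$$
\mathbb EV_t(S_t)\ge\mathbb E\,PQ_t(S_{t-1},\cdot)-\frac{L\,\mathrm{err}}n
=\mathbb EV_{t-1}(S_{t-1})-\mathbb E\xi_t-\frac{L\,\mathrm{err}}n.
$$
Consequently,
$$R_{n,D}\le\mathbb E\sum_t\xi_t+2L\,\mathrm{err}. \tag{5}$$

*First bound.* Condition on all pairs $(x_t,y_t)$ of the current sequence. They are independent of the history. Each $\omega\in\mathcal A^n$ now determines a fixed path $S_t(\omega)$. Apply Lemma A.1 with uniform weights, with $\hat\omega=(\hat y_1,\dots,\hat y_n)$, and with
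$$f_{t,\omega}=\beta\big(Q_t(S_{t-1}(\omega),\cdot)-PQ_t(S_{t-1}(\omega),\cdot)\big).$$
By (4),
$$\mathbb E\sum_t\xi_t\le\frac{\beta L^2}{8n}+\frac{n\ln A}{\beta D}.$$
The minimum over $\beta$ is $L\sqrt{\ln A/(2D)}$.

*Second bound.* Put $X=\mathbb E\sum_t(\xi_t)_+$, $v_t=\operatorname{Var}_PQ_t(S_{t-1},\cdot)$ and $M_t=V_t(S_t)\in[0,1]$. By Jensen's inequality, and because $V_t^2$ varies by at most $2L/n$ in one trial,
$$\mathbb E\,P\big[Q_t(S_{t-1},\cdot)^2\big]\le\mathbb EM_t^2+2L\,\mathrm{err}/n .$$
Also,
$$\big(PQ_t(S_{t-1},\cdot)\big)^2=(M_{t-1}-\xi_t)^2\ge M_{t-1}^2-2(\xi_t)_+ .$$
Subtracting and summing gives
$$\mathbb E\sum_tv_t\le1+2L\,\mathrm{err}+2X.$$

Let $\beta=\sqrt{n\ln(2A)/D}$. We may assume $\beta\le1/4$, since otherwise the bound exceeds one. Repeat the application of Lemma A.1 on $\mathcal A^n\times\{0,1\}^n$, multiplying $f_{t,\omega}$ by the $t$-th added bit. Choose that bit to be $\mathbf 1\{\xi_t>0\}$. The second estimate in (4) yields
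$$X\le\beta(1+2L\,\mathrm{err}+2X)+\beta .$$
Thus $X\le4\beta+L\,\mathrm{err}$, and (5) completes the proof. ∎

## Appendix B. Lower bounds

### B.1. Proof of Theorem 4.3

It suffices to treat $L\le\sqrt n$. Identify $\mathcal A$ with $\mathbb F_2^r$, and put
$$\gamma=\frac18\min\left\{\frac1L,\sqrt{\frac{\ln A}{D+1}}\right\}.$$

*The distribution.* The classes are triples $(i,v,b)\in[n]\times\mathbb F_2^r\times\mathbb F_2$, and we call $i$ the group. The input reveals the class. Draw independent uniform secrets $u_1,\dots,u_n\in\mathbb F_2^r$. An instance has uniform $i$ and $v$, and satisfies $b=\langle u_i,v\rangle$ with probability $\frac12+\gamma$.

A prediction $a$ *fits* the instance if $\langle a,v\rangle=b$. A fixed $a$ fits a fresh instance of group $i$ with probability $\frac12+\gamma\mathbf 1\{a=u_i\}$. Some prediction fits with probability $p_0=1-(\frac12-\gamma)/A$. Put
$$p^\star=\tfrac12p_0+\gamma(\tfrac12+\gamma).$$

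*The metric.* A group is *paired* if it occurs exactly twice in the current sequence. It is *solved* if, in addition, both instances receive the same prediction and this prediction fits both. Let $N$ and $Z$ count the paired and solved groups. Both are functions of the confusion matrix. Define
$$\psi=\phi(Z-p^\star N),\qquad \phi(z)=\min\Big\{1,\Big(\frac12+\frac{Lz}{2n}\Big)_+\Big\}.$$
Replacing an instance affects at most two groups, and changes the contribution of each to $Z-p^\star N$ by at most one. Assumption 4.1 follows.

Condition from now on on the group indices of all instances, including those in the history.

*An informed policy.* At the first occurrence of group $i$, predict $u_i$ if it fits. Otherwise choose a fitting prediction if there is one. Repeat this prediction at later occurrences. Each paired group is then solved independently with probability $p^\star$.

*The learner.* Suppose the learner predicts $a$ at the first occurrence of a paired group $i$. This prediction fits both instances with probability at most
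$$\tfrac12p_0+\gamma\Pr(a=u_i\text{ and }u_i\text{ fits the first instance})\le p^\star .$$

Call a paired group *hard* if it occurs at most $2D+1$ times in the history. An observation of the group has relative entropy at most $4\gamma^2$ from the uniform distribution. For a hard group, the information about $u_i$ available when $a$ is chosen is therefore at most $8(D+1)\gamma^2\le\frac18\ln A$. Fano's inequality gives
$$\Pr(a=u_i)\le\frac18+\frac{\ln2}{\ln A}\le\frac38 .$$
A hard group is thus solved with probability at most $p^\star-\gamma/8$.

We next show that $Z$ is stochastically dominated by a sum of *independent* Bernoulli variables with these parameters. Reveal the history, the learner's random seed and all unpaired groups. Then reveal the paired groups one at a time, in order of first occurrence.

When group $i$ is reached, its first prediction depends only on revealed data and on its own first instance. The conditional probability that it fits both instances is at most the Bayes-optimal probability $p_i$, which depends only on the history of group $i$. Sequential coupling gives domination by independent Bernoulli$(p_i)$ variables, conditionally on the history. The $p_i$ are independent, and their means obey the bounds above. Averaging over the history proves the claim.

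*The comparison.* Start with $N$ independent Bernoulli$(p^\star)$ variables, and lower the parameters of the hard groups by $\gamma/8$, one at a time. Each step lowers the expected utility by
$$\tfrac\gamma8\,\mathbb E[\phi(U+1)-\phi(U)],$$
where $U$ is the sum of the other variables minus $p^\star N$. Since $N\le n/2$,
$$-1-\gamma n/16\le\mathbb EU\le0,\qquad\operatorname{Var}U\le n/8 .$$
By Chebyshev's inequality, $|U-\mathbb EU|\le n/(2L)$ with probability at least $1/2$. As $n/L\ge4$, both $U$ and $U+1$ then lie in $[-n/L,n/L]$, where $\phi$ is linear. Each step therefore costs at least $\gamma L/(32n)$.

Finally, a group is paired with probability $\frac12(1-1/n)^{n-1}\ge\frac1{2e}$. By Markov's inequality, it is then hard with probability at least $1/2$. The regret, averaged over the secrets, is at least $\gamma L/(128e)$. Since $1024e<3000$, the theorem follows. ∎

### B.2. Proof of Proposition 4.4

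Split the classes into $n$ pairs and let $\gamma=1/(2\sqrt{D+1})$. Each pair has three inputs. Two of them determine the class, and have probabilities $(1\pm\gamma)/(3n)$. An independent fair coin decides which class is the rarer one. The third, *mixed*, input has probability $1/(3n)$ and makes the two classes equally likely.

The optimal value function is a sum over pairs. By telescoping this function, the regret equals the sum over trials of the expected gap between the best prediction and the chosen one. All these gaps are nonnegative.

Consider a trial $t\le n/2$ at which a mixed input arrives from a pair not yet seen in the current sequence. This event has probability at least $1/6$ and is independent of the coins.

If one class of the pair becomes covered, the optimal policy misses the other with probability $(1-p_\pm)^{n-t}$. Here $p_\pm=(\frac32\pm\gamma)/(3n)$, according to whether that other class is the more or the less frequent one. Hence any prediction other than the rarer class has gap at least
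$$
\frac{(1-p_-)^{n-t}-(1-p_+)^{n-t}}{2m}
\ge\frac1{4n}\cdot\frac n2\cdot\frac{2\gamma}{3n}\cdot\frac1e=\frac\gamma{12en}.
$$

Only the history carries information about this pair's coin. The relative entropy between its two possible laws is
$$\frac{2D\gamma}3\ln\frac{1+\gamma}{1-\gamma}\le2D\gamma^2\le\frac12 .$$
By Pinsker's inequality, the learner errs with probability at least $1/4$. The average regret is at least
$$\frac n2\cdot\frac16\cdot\frac14\cdot\frac\gamma{12en}\ge\frac1{3200\sqrt{D+1}}. \qquad∎$$

## Appendix C. Proof of Theorem 5.2

We may assume $\ell\sqrt\alpha\le1/4$, since otherwise the bound exceeds one. Let $c_t$ and $z_t$ be the vectors of true counts and counters after trial $t$.

*Step 1: the counters track the counts under any policy.* Generate in advance, for each counter, its value $Z(j)$ after $j$ increments of the true count. Then $Z(j)-j$ is a martingale. Its next increment has conditional variance $g(Z(j))-1\le\alpha Z(j)$, so
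$$\mathbb E(Z(j)-j)^2\le\alpha j^2/2.$$

Let $G=\max_{j\le n}|Z(j)-j|/(1+j)$. Doob's inequality bounds the expected maximal square on each block $2^h\le j<2^{h+1}$ by $8\alpha$. There are at most $\ell$ blocks, so $\mathbb EG^2\le8\alpha\ell$.

We have $|\ln(1+u)|\le2|u|$ for $u\ge-1/2$. Also, the ratio $(1+Z(j))/(1+j)$ is always at least $1/(1+n)$. Therefore
$$\max_{j\le n}\left|\ln\frac{1+Z(j)}{1+j}\right|\le2G+4\ell G^2 .$$
The right-hand side has mean at most $2\sqrt{8\alpha\ell}+32\alpha\ell^2\le14\ell\sqrt\alpha$. Every policy, including one that observes the counters, thus satisfies
$$\mathbb E|\Psi(z_n)-\Psi(c_n)|\le14\Lambda\ell\sqrt\alpha. \tag{6}$$

*Step 2: the counters move little.* Counters never decrease, and $\mathbb E\ln(1+Z(n))\le\ln(1+n)\le\ell$. Hence, under any policy,
$$\mathbb E\sum_t\rho(z_{t-1},z_t)\le d\ell. \tag{7}$$
Since $g(c)\ge(1+\alpha c)/2$, each jump multiplies $1+\alpha c$ by at least $1+\alpha/2\ge e^{\alpha/3}$. The total number $J$ of jumps therefore satisfies
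$$\mathbb EJ\le3d\ell/\alpha. \tag{8}$$

*Step 3: the value functions are Lipschitz.* Restrict all states to values that the counters can reach. At value $c$, the expected increase of $\ln(1+c)$ in one update is the average of $1/u$ over $[1+c,\,1+c+g(c)]$. These intervals are consecutive, so the average decreases with $c$.

Two counters at different reachable values cannot reverse their order in one update. Their expected logarithmic distance therefore does not increase. Counters at equal values can share their randomness. Backward induction now shows that $V_t$ and $\bar V_t$ are $(\Lambda/d)$-Lipschitz with respect to $\rho$.

*Step 4: reduction to the sampling error.* Center the next value function at $V_t(z_{t-1})$, or at $\bar V_t(z_{t-1})$. By Step 3, exchanging $\eta$ and $\hat\eta$ at trial $t$ costs at most
$$\frac{\delta\Lambda}d\,\mathbb E\rho(z_{t-1},z_t).$$
By (7), these costs sum to at most $\delta\Lambda\ell$ under any policy.

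Repeat the derivation of (5), using (6) once for the comparator and once for the learner. With $\xi_t=(\hat P_t-P)Q_t(z_{t-1},\cdot)$, this gives
$$R_{n,D}\le\mathbb E\sum_t\xi_t+28\Lambda\ell\sqrt\alpha+2\Lambda\ell\delta. \tag{9}$$

*Step 5: the sampling error.* A jump changes $\ln(1+c)$ by less than one, so
$$|Q_t(z,x)-V_t(z)|\le\Lambda\kappa/d\qquad\text{for all }z,x.$$
Along the learner's path, $\hat\eta\le2\eta$ also gives
$$|Q_t(z_{t-1},x_t)-V_t(z_{t-1})|\le\frac{2\Lambda}d\,\mathbb E\big[\rho(z_{t-1},z_t)\mid\text{past},x_t\big].$$
Multiplying these two bounds and using (7), we obtain
$$\mathbb E\sum_t\operatorname{Var}_PQ_t(z_{t-1},\cdot)\le\frac{2\Lambda^2\kappa\ell}d .$$

A path of the counters is determined by the set $\omega\subseteq[d]\times[n]$ of its jumps. Give it weight $p(\omega)=e^{-d}n^{-|\omega|}$. These weights sum to $e^{-d}(1+1/n)^{nd}\le1$. By (8), the learner's path $\hat\omega$ satisfies
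$$\mathbb E\ln\frac1{p(\hat\omega)}\le\frac{4d\ell^2}\alpha .$$

Take $\beta=2d\sqrt\alpha/(\Lambda\kappa)$. The range of $Q_t(z,\cdot)$ has length at most $b=2\Lambda\kappa/d$, and $\beta b=4\sqrt\alpha\le1$. Lemma A.1, the second estimate in (4), and the identity $\alpha^2=\kappa\ell/D$ give
$$
\mathbb E\sum_t\xi_t\le\beta\,\frac{2\Lambda^2\kappa\ell}d+\frac{4d\ell^2}{\alpha\beta D}=6\Lambda\ell\sqrt\alpha .
$$
Substituting into (9) proves the theorem. ∎

## Appendix D. Concave metrics

### D.1. Proof of Theorem 5.4

Concavity makes $F$ superadditive. Since $F\ge0$, adding an instance never decreases it. For a single-instance matrix $c$ and $|S|\ge1$,
$$
F(S+c)-F(S)=\psi\Big(\frac{S+c}{|S|+1}\Big)+|S|\left[\psi\Big(\frac{S+c}{|S|+1}\Big)-\psi\Big(\frac S{|S|}\Big)\right]\le1+L .
$$
Within a window, all increments of $F$ thus lie in $[0,B]$, where $B=\min\{1+L,w\}\le2\lambda$. Recursion (3) preserves this property. Consequently,
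$$\Delta_t(S,x):=Q_t(S,x)-V_t(S)\in[0,B].$$

Consider a window with $D\ge1$ predecessors, and put $\theta=\varepsilon^2$. Telescoping as in Appendix A.2 gives
$$
\mathbb EV_0(0)-\mathbb EF(S_w)\le\mathbb E\sum_t\big((1-\theta)\hat P_t-P\big)\Delta_t(S_{t-1},\cdot)+wB\,\mathrm{err}.
$$
Condition on the window's inputs and labels, and apply Lemma A.1 on $\mathcal A^w$ with $f=\theta\Delta_t/B$. Convexity of the exponential gives
$$\ln Pe^{f}\le(e^\theta-1)\frac{P\Delta_t}B\le\frac\theta{1-\theta}\cdot\frac{P\Delta_t}B .$$
The expected sum above is therefore at most $wB\ln A/(\theta D)$.

To bound $\mathbb EV_0(0)$ from below, consider the process in which each trial is cancelled with probability $\theta$. Run an optimal horizon-$s$ policy on the first $s$ surviving trials. Fewer than $s$ survive only if more than $\varepsilon s$ are cancelled. By Markov's inequality, this has probability at most $2\varepsilon$. Monotonicity of $F$ and Lemma A.2 give
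$$\mathbb EV_0(0)\ge\bar V_0(0)\ge(1-2\varepsilon)sW_s-wB\,\mathrm{err}.$$
Dividing by $w\le(1+\varepsilon)s$, we obtain
$$\mathbb E\psi(S_w/w)\ge W_s-3\varepsilon-\frac{B\ln A}{\varepsilon^2D}-2B\,\mathrm{err}.$$

The third term is at most $\varepsilon$ once $D\ge D_0:=\lceil B\ln A/\varepsilon^3\rceil$. The first $D_0$ windows and the last incomplete window contain at most
$$(D_0+1)w\le10s\lambda\ln A/\varepsilon^3\le\varepsilon n$$
trials. By concavity, the final utility is at least the length-weighted average of the window utilities, all of which are nonnegative. The theorem follows. ∎

### D.2. Proof of Theorem 5.5

*The construction.* Choose a prime $q\in[200Lr,400Lr]$ and put $M=sL$. The predictions are the polynomials of degree less than $r$ over $\mathbb F_q$, so $A=q^r$. The classes are triples $(i,a,b)\in[M]\times\mathbb F_q^2$, and the input reveals the class. Classes of probability zero can be added to identify predictions with classes.

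A distribution is specified by polynomials $u_1,\dots,u_M$. It draws the group $i$ and the point $a$ uniformly, and sets $b=u_i(a)$. Define
$$
\psi(C)=\min\Big\{1,\ L\sum_{i,u}\Big(\sum_aC_{(i,a,u(a)),u}-\max_aC_{(i,a,u(a)),u}\Big)\Big\}.
$$
This function is concave and takes values in $[0,1]$. Adding nonnegative entries of total mass $\tau$ raises the outer sum by an amount in $[0,\tau]$. Assumption 5.3 follows.

*The fixed classifier.* Predict $u_i$ on group $i$. At horizon $s$, let $Z$ count the groups that occur exactly twice, with different values of $a$. Put $Y=LZ/s$. The utility is at least $\min\{1,Y\}\ge Y-Y^2/4$. We have
$$\mathbb EY=\frac{s-1}{2s}\Big(1-\frac1M\Big)^{s-2}\Big(1-\frac1q\Big)\ge\frac{1-1/q}{2e}\ge0.18 .$$
Moreover, $\mathbb EZ(Z-1)\le\binom s2^2/M^2$. Since $L\le s$, this gives $\mathbb EY^2\le\mathbb EY+\frac14$. The expected utility is therefore at least $\frac34\cdot0.18-\frac1{16}>0.07$.

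For $n\ge s$, the empirical confusion matrix is the average of the matrices of its $s$-element subsamples. Concavity extends the bound to horizon $n$.

*The learner.* Draw the polynomials independently and uniformly. Call trial $t$ a *hit* if some earlier trial in the same group received a prediction $u$ with $u(a_t)=b_t$. Among the instances counted in one term $(i,u)$ of the metric, all but the first are hits. The utility is thus at most $L/n$ times the number of hits.

Let $j$ be the number of earlier trials in the group of trial $t$. Since $n\le sLr/6$,
$$\mathbb Ej\le r/6,\qquad \Pr(j\ge r)\le\frac{(r/6)^r}{r!}\le2^{-r}.$$
Given $j$, the point $a_t$ repeats an earlier point of the group with probability at most $j/q$. If it is new and $j<r$, polynomial interpolation shows that $b_t$ is uniform and independent of the past. A hit then has probability at most $j/q$. Altogether,
$$\Pr(\text{trial }t\text{ is a hit})\le2^{-r}+\frac r{3q}\le\frac1{100L}.$$
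The expected utility is at most $0.01$. ∎

### D.3. Proof of Corollary 5.6

Let $2^h$ be the smallest power of two that is at least $10L\ln A/\varepsilon^4$. Put $a_j=W_{2^j}$ for $j\ge0$, and $a_j=0$ for $j<0$. Running a policy twice and using concavity shows that $(a_j)$ is nondecreasing. It is bounded by one.

At horizon $2^j$ with $j\ge h$, apply Theorem 5.4 with $s=2^{j-h}$. At shorter horizons, predict arbitrarily. In both cases,
$$\big(R_{2^j,0}-5\varepsilon\big)_+\le a_j-a_{j-h}.$$
The sum over $j$ telescopes to at most $h\le\log_2(20L\ln A/\varepsilon^4)$.

For the lower bound, take the family in Theorem 5.5. The interval $[s,sLr/6]$ contains at least $\lfloor\log_2(Lr/6)\rfloor$ powers of two. At each of them the average regret is at least $0.06$. With $\varepsilon=0.01$, some distribution therefore makes the sum at least $0.01\lfloor\log_2(Lr/6)\rfloor$. Since $\ln A\le r\ln(400Lr)$, this is $\Omega(\ln(L\ln A))$. ∎
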